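# Exponentially Smaller Support Graphs by Repeated Trials in Parameterized Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical EM algorithm of Kameya and Sato learns a PRISM program at a cost per iteration proportional to the size of its support graphs. We ask whether these graphs can be made smaller by tossing switches more often than the model requires. We give an explicit model with $N$ switches, each needed only once, for which every program with one trial per switch has support graphs of size $2^{\Omega(N)}$. A program with two independent trials per switch defines the same distribution, for all parameter values, with support graphs of size $O(N)$. More generally, $k+1$ trials are exponentially better than $k$ for every fixed $k$, and the price is an EM step shortened by exactly the factor $k+1$. It follows that exact weighted model counting with only sums and products of probabilities can be exponentially cheaper than on any decomposable circuit without negation gates.

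## 1 Introduction

PRISM is a logic programming language for statistical modeling in which all randomness comes from parameterized switches. Kameya and Sato [11] compile the explanations of an observed goal into a *support graph*, and run each EM iteration in time linear in that graph (see also [17]). Their switch atoms carry a *trial-id*, so a program may toss one switch several times independently. This feature serves models that need it, such as hidden Markov models. Suppose, however, that a model needs each switch only once. Can superfluous trials give a program that defines the same distribution and has smaller support graphs?

In this paper, we show that they can, and that every additional trial helps. For each $k\ge1$ we construct a model with $N$ binary switches, each needed once, with the following properties.

- A program making $k+1$ trials of each switch defines the model exactly, satisfies all the conditions of [11], and has support graphs of size $O(kN)$.
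- Every support graph making at most $k$ trials of each switch has size at least $2^{N/c^k}$, where $c$ is an absolute constant. This holds even if a small error, depending only on $k$, is allowed.

For fixed $k$ the gap is the largest possible, up to the constant in the exponent.

Sec. 2 reviews earlier work and explains the idea. Sec. 3 defines the model, and Sec. 4 gives the small support graphs and their EM step. Sec. 5 proves the lower bounds and identifies goals for which repeated trials do not help. Sec. 6 concludes.

## 2 Background

### 2.1 Decomposable approach and signed approach

The usual way to compute a probability by sums and products is to make disjuncts exclusive and let conjuncts mention disjoint variables. Circuits in negation normal form with the second property (*decomposability*) are called DNNFs, and those with both are called d-DNNFs [7]. Kimmig et al. classify the circuits on which semiring evaluation is sound [13]. They assign d-DNNF to probability computation, and dispense with decomposability only when multiplication is idempotent. Martens and Medabalimi prove that a sum-product network which marginalizes correctly for all choices of leaf functions must compute a set-multilinear polynomial, which in effect forces decomposability [15].

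The known route to much smaller circuits is to allow subtraction [14, 19]. Recently, Arenas et al. found a function with a d-DNNF of size $O(N)$ whose negation needs DNNFs of size $2^{\Omega(N)}$, so one subtraction can give the largest possible saving [2]. A support graph cannot subtract. We obtain a saving of the same order without subtraction, using only the fact that the parameters of a switch sum to one. Our lower bound also extends from DNNFs to every fixed number of trials.

### 2.2 Earlier uses of repetition

Gatterbauer and Suciu replace the occurrences of a variable by independent copies, an operation they call *dissociation*, to obtain upper and lower bounds on probabilities [8]. Our construction is a dissociation that is exact for all parameters. Bernoulli factories toss a coin repeatedly to realize new functions of its bias [12], whereas our function is already realizable with one toss.

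Borodin et al. proved exponential lower bounds for branching programs that read each variable at most $k$ times [4]. Thathachar separated $k$ reads from $k+1$, with the lower bound $\exp(\Omega(N^{1/(k+1)}4^{-k}k^{-4}))$ [18]. That separation does not answer our question. A second read returns the same value and a second trial does not, so replacing reads by trials normally changes the distribution.

Our lower bound borrows the rectangle method of [4, 5] and a random coloring argument as in [3]. Like [18], we use $k+1$ partitions of one set of variables. Like [2], we take our partitions from an expander, which makes the exponent linear in $N$.

### 2.3 The idea of the construction

Consider the polynomial

$$\chi(a,a',b,b')=\tfrac12(ab+ab'+a'b-a'b').$$

It appears in the CHSH inequality [6] and, as a Boolean function, in [1]. On arguments in $\{\pm1\}$ it equals $ab$ if $b=b'$ and $a'b$ otherwise, so its value is $\pm1$.

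Let $a,a'$ be computed from one block of switches and $b,b'$ from another. No monomial of $\chi$ contains both $a$ and $a'$, or both $b$ and $b'$. The mean of $\chi$, which determines its distribution, therefore depends only on the four separate means. Hence $a$ and $a'$ may be computed from *different trials* without any observable effect, and likewise $b$ and $b'$. We choose functions that are easy to compute separately and hard to compute together.

## 3 Programs and support graphs

We recall what we need from [11]. A switch $i\in I$ takes the value $v$ with probability $\theta_{i,v}$, and $\Theta$ is the space of these parameters. The atom $\mathtt{msw}(i,j,v)$ says that trial $j$ of switch $i$ gives $v$. Distinct trials are independent. An *explanation* of a goal is a minimal set of switch atoms that proves it.

**Definition 1.** *A* support graph *$\Gamma$ is a finite list of equivalences $\tau\leftrightarrow S_1\vee\dots\vee S_h$, one for each table atom $\tau$, beginning with the goal. Each* t-explanation *$S_\ell$ is a conjunction of switch atoms and of table atoms later in the list. The size $|\Gamma|$ is the sum of $1+|S|$ over all t-explanations $S$.*

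**Definition 2.** *A* derivation *is a tree obtained by choosing a t-explanation for the goal and, recursively, for every occurrence of a table atom. The* inside polynomial *$P_\Gamma(\theta)$ is the sum, over derivations, of the product of the parameters at the leaves. The graph is* $k$-trial *if no derivation has more than $k$ leaves belonging to the same switch of $I$.*

The conditions of [11] are as follows.

- Each goal has finitely many finite explanations, which are consistent and mutually exclusive.
- The observable goals are exclusive and have total probability one.
- The t-explanations of a table atom are exclusive.
- The atoms within a t-explanation are independent for all $\theta\in\Theta$ (the *independent support condition*).

They serve to make $P_\Gamma$, which the graphical EM algorithm evaluates, equal to the probability of the goal. Our programs satisfy them. We leave them out of the definitions because the main lower bound does not need them. That bound also permits unlimited use of auxiliary switches outside $I$ with fixed parameters, which act as nonnegative constants.

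### 3.1 A program example

Here is our program for two trials of binary switches. There are two blocks, each with one switch for every point of a set $U$. We fix two partitions of $U$ into classes, and order `J` lists the points class by class according to partition `J`. The fact `point(J,L,U,More)` says that `U` is the `L`-th point in this order, where `More` is 0 if `U` ends its class and 1 otherwise. The fact `size(M)` gives $|U|$.

```
(1) out(S):- run(0,0,1,0,A), run(0,1,1,0,A1),  % Block 0, trials 0, 1.
             run(1,0,1,0,B), run(1,1,1,0,B1),  % Block 1, trials 0, 1.
             S is (A*B+A*B1+A1*B-A1*B1)//2.
(2) run(B,J,L,R,S):- point(J,L,U,More),
             msw(sw(B,U),J,V),                 % The trial-id is J.
             R1 is More*((R+V) mod 2),         % Parity within the class.
             L1 is L+1, run(B,J,L1,R1,S1),
             S is S1*(1-2*R*V).
(3) run(_,_,L,_,1):- size(M), L>M.
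```

Each call of `run` in clause (1) returns a sign recording the parity of the number of pairs of ones that share a class. Tabulating `run` gives a support graph of linear size.

### 3.2 Further definitions

Fix integers $k,d\ge1$. All switches take values in $V=\mathbb F_2^d$. The binary case $d=1$ is the main one, and larger $d$ is needed only for Corollary 2. Put

$$\gamma=2^{1-2^k},\qquad \delta=\frac1{4k^5}.$$

**Partitions.** For every square number $q$, the Margulis–Gabber–Galil graph is an explicit 8-regular undirected multigraph on $q$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [9, Theorem 8.2]. Take its $e$-th power, where $e$ is least with $(25/32)^e\le1/(4k^4)$. This graph has a vertex set $W$ of size $q$ and degree $D=8^e$, where $4k^4\le D\le 8(4k^4)^9$. The nontrivial eigenvalues of its transition matrix $M$ have square at most $1/(4k^4)$.

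Index the edges leaving each vertex by the field $\mathbb F_D$, and choose distinct $\xi_0,\dots,\xi_k\in\mathbb F_D$. Let $U=W\times\mathbb F_D^2$ and $n=|U|=qD^2$. For $j=0,\dots,k$, let $h_j(y,\alpha,\beta)$ be the neighbor of $y$ along the edge $\alpha+\xi_j\beta$. The fibers of $h_j:U\to W$ are the *$j$-classes*. There are $q$ of them, each with $D^2$ points.

If $u$ is uniform in $U$ and $j\ne j'$, then $h_j(u)$ and $h_{j'}(u)$ are two independently chosen neighbors of a uniform vertex. So for $A,A'\subseteq W$ of density at most $\mu$,

$$\Pr[h_j(u)\in A,\ h_{j'}(u)\in A']=\langle M1_A,M1_{A'}\rangle\le\mu^2+\frac{\mu}{4k^4}.\tag{1}$$

Here the inner product is normalized. The bound follows by splitting each indicator into its mean and an orthogonal part of norm at most $\sqrt\mu$.

**Inner functions.** For $x\in V^U$, let $a_j(x)$ be the product of $(-1)^{x_u\cdot x_{u'}}$ over all unordered pairs $u\neq u'$ that lie in a common $j$-class.

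**Outer function.** The *blocks* are the strings $b\in\{0,1\}^k$. Block $b$ has variables $z_{b,0},\dots,z_{b,k}$. For binary strings $s$ define

$$\pi_s=\prod_{b\text{ extends }s}z_{b,|s|}\quad(1\le|s|\le k),\qquad
\varphi_s=\begin{cases}z_{s,0}&|s|=k,\\ \chi(\varphi_{s0},\pi_{s0},\varphi_{s1},\pi_{s1})&|s|<k.\end{cases}$$

Let $\varphi$ be the formula for the empty string. Viewed as a formula in $\chi$ and multiplication, it contains every variable exactly once. It takes values $\pm1$ on arguments $\pm1$.

**The model.** The switches are $I=\{0,1\}^k\times U$, so $N=|I|=2^kqD^2$. For $x\in V^I$, write $x_b\in V^U$ for its restriction to block $b$. Let $f(x)$ be the value of $\varphi$ at $z_{b,j}=a_j(x_b)$. The model tosses every switch once and reports $f(x)$.

We need three facts about $\varphi$. First, by induction, every monomial of $\varphi_s$ contains exactly one variable from each block extending $s$.

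Second, suppose the absolute coefficients of $\varphi_{s0}$ and of $\varphi_{s1}$ each sum to at most $B\ge1$. Then those of $\varphi_s$ sum to at most $(B+1)^2/2\le2B^2$. Starting from $B=1$, we reach $2^{2^k-1}=1/\gamma$ at the root.

Third, select one variable in each block and fix all the others to signs. We claim that $\varphi_s$ is nonconstant whenever it contains the selected variables of all blocks extending $s$. This is clear for $|s|=k$. For $|s|<k$, either $\pi_{s0}$ contains a selected variable or the induction hypothesis applies to $\varphi_{s0}$, so one of the two is nonconstant. The same holds for $\pi_{s1}$ and $\varphi_{s1}$. The four arguments of $\chi$ have disjoint variables, so we can vary these two independently while fixing the other two. Their product has coefficient $\pm\frac12$ in $\chi$, which proves the claim.

In particular $\varphi$ is nonconstant in the $2^k$ selected variables. Its average over them therefore has absolute value at most $1-2\cdot2^{-2^k}=1-\gamma$. This average is obtained by deleting the monomials that contain a selected variable. We have shown:

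**Lemma 1.** *Every monomial of $\varphi$ contains exactly one variable from each block, and the absolute coefficients sum to at most $1/\gamma$. If one variable is selected in each block, the part of $\varphi$ free of selected variables has absolute value at most $1-\gamma$ on arguments $\pm1$.*

## 4 Learning the model

### 4.1 Naive approach

The direct program $DB$ samples $\mathtt{msw}(i,0,x_i)$ for all $i\in I$, computes $\sigma=f(x)$, and proves the observable goal $\mathtt{out}(\sigma)$. Its explanations are the assignments with $f(x)=\sigma$, so this goal has probability

$$F_\sigma(\theta)=\sum_{x:\,f(x)=\sigma}\ \prod_{i\in I}\theta_{i,x_i}.$$

Listing the explanations gives a 1-trial support graph of size at most $(N+1)2^{dN}$.

### 4.2 Repeated-trial approach

The program $DB^+$ computes $a_j$ from trial $j$. For each $j$, list $U$ as $u_1,\dots,u_n$ with the points of each $j$-class consecutive. The ground clauses are

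$$\begin{aligned}
\mathtt{run}(b,j,\ell,\rho,(-1)^{\rho\cdot v}\sigma)&\leftarrow\mathtt{msw}((b,u_\ell),j,v),\ \mathtt{run}(b,j,\ell+1,\rho',\sigma),\\
\mathtt{run}(b,j,n+1,0,+1)&\leftarrow,\\
\mathtt{val}(z_{b,j},\sigma)&\leftarrow\mathtt{run}(b,j,1,0,\sigma),\\
\mathtt{val}(\psi,\mathrm{op}(\sigma_1,\dots,\sigma_h))&\leftarrow\mathtt{val}(\psi_1,\sigma_1),\dots,\mathtt{val}(\psi_h,\sigma_h),\\
\mathtt{out}(\sigma)&\leftarrow\mathtt{val}(\varphi,\sigma).
\end{aligned}$$

Here $1\le\ell\le n$, $\rho,v\in V$, and the $\sigma$'s range over signs. We put $\rho'=0$ if $u_\ell$ ends its class and $\rho'=\rho+v$ otherwise, so $\rho$ is the sum of the earlier values in the current class. In the fourth clause, $\psi=\mathrm{op}(\psi_1,\dots,\psi_h)$ ranges over the subformulas of $\varphi$, where op is $\chi$ or binary multiplication.

There are $O(4^dkN)$ clauses, each of bounded length, and they are acyclic. Grouping them by head and discarding useless ones gives a support graph $\Gamma_\sigma$ for $\mathtt{out}(\sigma)$.

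In each sample, $\mathtt{val}(\psi,\sigma)$ holds for exactly one $\sigma$. This is the value of $\psi$ when each $z_{b,j}$ is $a_j$ applied to trial $j$ of block $b$. Hence exactly one goal holds. Different bodies for the same head disagree on a switch value or on the value of a subformula, so they are exclusive. The atoms in a body depend on disjoint sets of trials, because each $z_{b,j}$ occurs once in $\varphi$. They are therefore independent.

Each derivation assigns exactly one value to each of the $(k+1)N$ trials, and is determined by these values. So the derivations correspond one-to-one to the explanations, which are consistent and exclusive. Thus all the conditions of Sec. 3 hold.

It remains to compare the distributions. In both programs the blocks are independent, and each single $z_{b,j}$ has the same distribution. By Lemma 1, the mean of a monomial of $\varphi$ is in both cases the product of the means of its variables. So $\varphi$ has the same mean in both programs. Being $\pm1$-valued, it has the same distribution. We conclude:

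**Theorem 1.** *The program $DB^+$ satisfies the conditions of [11], and defines the same distribution over observable goals as $DB$ for every $\theta\in\Theta$. Its support graphs are $(k+1)$-trial and have size $O(4^dkN)$.*

### 4.3 Graphical EM algorithm

Regard the $\theta_{i,v}$ as unconstrained indeterminates. Then

$$P_{\Gamma_\sigma}(\theta)=F_\sigma(\theta)\prod_{i\in I}\Big(\sum_{v\in V}\theta_{i,v}\Big)^k.\tag{2}$$

Indeed, both sides are homogeneous of degree $k+1$ in the parameters of each switch, and they agree on $\Theta$. By scaling they agree at all positive arguments.

For one observed goal with inside polynomial $P$, the expected count of the value $v$ of switch $i$ is $\theta_{i,v}\,\partial\log P/\partial\theta_{i,v}$. Let $\eta[i,v]$ be the total of these counts over $T$ observations under $DB$, so that $\sum_v\eta[i,v]=T$. By Eq. 2, the total under $DB^+$ is $\eta[i,v]+kT\theta_{i,v}$. The EM update normalizes the counts of each switch, which gives:

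**Proposition 1.** *From the same data and the same positive parameters $\theta\in\Theta$, let one EM iteration produce $\theta'$ for $DB$ and $\theta^+$ for $DB^+$. Then*

$$\theta^+=\theta+\frac{\theta'-\theta}{k+1}.$$

It is well known that additional missing data slows EM down [16]. Here the slowdown is exact and can be undone, since $\theta'=\theta+(k+1)(\theta^+-\theta)$.

## 5 Complexity

We now show that $k$ trials do not suffice. For $x\in V^I$, write $P_\Gamma(x)$ for the value of $P_\Gamma$ when every switch $i$ takes the value $x_i$ with probability one. Unless stated otherwise, expectations are over uniform $x\in V^I$.

### 5.1 Cutting a support graph into products

**Definition 3.** *A* $k$-product *is a function $w=\prod_\ell w_\ell$ on $V^I$ in which each $w_\ell\ge0$ depends only on a set $S_\ell$ of at most $\delta n$ switches, and no switch lies in more than $k$ of the sets $S_\ell$.*

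We express $P_\Gamma$, for a $k$-trial graph $\Gamma$, as a sum of few $k$-products. Discard everything that occurs in no derivation of the goal. Write the rest as a circuit with $O(|\Gamma|)$ binary sum and product gates. Its leaves are nonnegative constants and parameters $\theta_{i,v}$ with $i\in I$, and we call the latter *$i$-leaves*. A *parse tree* unfolds a gate, keeping one input of each sum and both inputs of each product. A gate computes the sum, over its parse trees, of the product of their leaves.

Let $\deg_i(g)$ be the largest number of $i$-leaves in a parse tree of $g$. The vector $\deg(g)$ is additive at products and is the coordinatewise maximum at sums. Its entries are at most $k$. Where an input of a sum gate has smaller degree than the gate, multiply it by dummy $i$-leaves of value 1 until the degrees agree. The new circuit computes the same polynomial and has $s=O(kN|\Gamma|)$ gates. Every parse tree of $g$ now has exactly $\deg_i(g)$ $i$-leaves.

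Put $p=\delta n/2$, which is at least 1. Traverse a parse tree of the output from the leaves upward. The *load* of a node is the number of $i$-leaves, for all $i$, in its subtree but outside the subtrees of previously marked nodes. Mark a node if its load is at least $p$, and mark the root in any case.

The marked nodes cut the tree into *fragments*. Each has load less than $2p$, because unmarked children have load less than $p$. Each except the top one has load at least $p$. So the number of fragments is at most

$$kN/p+1\le r:=9k^62^k.$$

The *skeleton* of the parse tree is the ordered tree of its marked nodes, labeled by their gates. There are at most $(4s)^r$ skeletons.

Fix a skeleton that occurs, and a node $\ell$ of it with label $g$ and children labeled $g_1,\dots,g_h$. Call a partial parse tree of $g$ *admissible* at $\ell$ if:

- its unexpanded nodes are $g_1,\dots,g_h$, from left to right, and count as marked;
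- its other nodes below the root have load less than $p$;
- its root has load at least $p$, unless $\ell$ is the top node.

Suppose we choose an admissible tree at each node and glue them together. By induction from the leaves, the marking procedure marks exactly their roots. So these choices correspond one-to-one to the parse trees with this skeleton. The total value of those parse trees is $\prod_\ell w_\ell$, where $w_\ell$ is the total value of the trees admissible at $\ell$.

All trees admissible at $\ell$ have the same vector of leaf counts, namely $\deg(g)-\deg(g_1)-\dots-\deg(g_h)$. Its support $S_\ell$ has fewer than $2p=\delta n$ elements. These nonnegative vectors add up to the degree of the output, so each switch lies in at most $k$ supports. We obtain:

**Lemma 2.** *If $\Gamma$ is $k$-trial, then $x\mapsto P_\Gamma(x)$ is a sum of at most $(c_0kN|\Gamma|)^r$ $k$-products, where $r=9k^62^k$ and $c_0$ is an absolute constant.*

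### 5.2 Correlation with a product

Put

$$m=\frac{q}{2(k+1)4^k},\qquad\varepsilon=2^{-dm/2}.$$

Let $w\le1$ be a $k$-product and let $b$ be a block. We show that $w$ is almost uncorrelated with one of the $k+1$ inner functions of $b$.

Let $U_\ell=\{u:(b,u)\in S_\ell\}$ and $\mu_\ell=|U_\ell|/n$. Then $\mu_\ell\le\delta$ and $\sum_\ell\mu_\ell\le k$. Let $A_{j,\ell}\subseteq W$ index the $j$-classes that have at least $D^2/k$ points in $U_\ell$. Its density is at most $k\mu_\ell$. Call a point $u$ *$j$-free* if $h_j(u)\notin A_{j,\ell}$ for every $\ell$ with $u\in U_\ell$.

Suppose $u$ is $j$-free for no $j$. There are $k+1$ indices $j$, and at most $k$ sets contain $u$. So for some $\ell$ and some $j\ne j'$ we have $h_j(u)\in A_{j,\ell}$ and $h_{j'}(u)\in A_{j',\ell}$. By Eq. 1, the fraction of such points is at most

$$\binom{k+1}2\sum_\ell\Big(k^2\mu_\ell^2+\frac{k\mu_\ell}{4k^4}\Big)\le k^2\Big(k^3\delta+\frac1{4k^2}\Big)=\frac12.$$

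Hence there is an index $j=j(b)$ with at least $n/(2(k+1))$ $j$-free points. These meet at least $q/(2(k+1))$ of the $j$-classes.

In each such class choose a $j$-free point $u$. Each of the at most $k$ sets containing $u$ covers fewer than $D^2/k$ points of the class. So the class has a point $u'\ne u$ that shares no set $U_\ell$ with $u$.

Color the factors of $w$ red or blue, independently and uniformly. Keep the pair $(u,u')$ if all sets containing $u$ are red and all sets containing $u'$ are blue. This has probability at least $4^{-k}$, so some coloring keeps $m'\ge m$ pairs.

Let $X\in\mathbb F_2^{dm'}$ list the values in block $b$ at the first points of the kept pairs, and $X'$ those at the second points. Fix all other switches arbitrarily. Red factors do not depend on $X'$ and blue factors do not depend on $X$. Thus $w=R(X)B(X')$, with $R,B\ge0$ and $\max R\cdot\max B\le1$. The pairs lie in different $j$-classes, so $a_j(x_b)$ equals $(-1)^{X\cdot X'}$ times a sign depending on $X$ and a sign depending on $X'$.

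The Hadamard matrix $((-1)^{X\cdot X'})$ has order $K=2^{dm'}$ and spectral norm $\sqrt K$. The mean of $w\,a_j(x_b)$ over $X,X'$ therefore has absolute value at most $K^{-1/2}\le\varepsilon$ (Lindsey's lemma). Averaging over the fixed switches gives

$$\big|\mathbb E[\,w\cdot a_{j(b)}(x_b)\cdot g\,]\big|\le\varepsilon\tag{3}$$

for every $\pm1$-valued function $g$ that does not depend on block $b$.

Now select $z_{b,j(b)}$ in each block and apply Lemma 1. Every monomial containing a selected variable has the form $a_{j(b)}(x_b)\cdot g$. By Eq. 3, these monomials together contribute at most $\varepsilon/\gamma$ to $|\mathbb E[wf]|$. The remaining part contributes at most $(1-\gamma)\mathbb E[w]$.

Finally, take $w=1$ and one pair in every $j$-class. The same Hadamard estimate gives $|\mathbb E[a_j]|\le\varepsilon$ for every $j$, and hence $|\mathbb E[f]|\le\varepsilon/\gamma$. To summarize:

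**Lemma 3.** *We have $|\mathbb E[f]|\le\varepsilon/\gamma$. For every $k$-product $w\le1$ and each $\sigma=\pm1$,*

$$\mathbb E[\,w\cdot(\sigma f-1+\gamma)\,]\le\varepsilon/\gamma.$$

### 5.3 Size of the support graphs

We have $m=N/(2(k+1)8^kD^2)$, and $D$ is polynomial in $k$. So $m\ge N/c_1^k$ and $r\le c_1^k$ for an absolute constant $c_1$. Let $N\ge c^k$, where $c$ is a sufficiently large absolute constant. Then $\varepsilon/\gamma\le\frac12$, and so $\Pr[f=\sigma]\ge\frac14$.

Let $\Gamma$ be $k$-trial, and write $P_\Gamma$ as a sum of $L$ $k$-products as in Lemma 2. We treat two hypotheses:

(i) $P_\Gamma(x)\le1$ for all $x$, and $\mathbb E\,|P_\Gamma-1_{f=\sigma}|\le\gamma/16$;

(ii) $P_\Gamma(x)>0$ exactly when $f(x)=\sigma$.

Under (i), every term is at most 1. The function $\sigma f-1+\gamma$ equals $\gamma$ where $f=\sigma$, and has absolute value at most 2 everywhere. Summing Lemma 3 over the terms gives

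$$L\varepsilon/\gamma\ \ge\ \mathbb E[P_\Gamma\cdot(\sigma f-1+\gamma)]\ \ge\ \gamma/4-2\gamma/16=\gamma/8.$$

Under (ii), replace each factor of each term by the indicator of its being positive. This gives $0/1$-valued $k$-products $w$ whose supports have union $\{f=\sigma\}$. Lemma 3 gives $\gamma\,\mathbb E[w]\le\varepsilon/\gamma$ for each of them, so $L\varepsilon/\gamma^2\ge\frac14$.

In both cases $L\ge\gamma^2/(8\varepsilon)$. Lemma 2 now yields

$$\log_2|\Gamma|\ \ge\ \frac{dm/2-2^{k+1}-1}{r}-\log_2(c_0kN).$$

The leading term $dm/(2r)$ is at least $dN/(2c_1^{2k})$. For $N\ge c^k$ and large $c$, the subtracted terms amount to at most half of it. This proves:

**Theorem 2.** *There is an absolute constant $c$ with the following property. For all $k,d\ge1$ and $\sigma=\pm1$, and every model of Sec. 3.2 with $N\ge c^k$, each $k$-trial support graph satisfying (i) or (ii) has size at least $2^{dN/c^k}$.*

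Hypothesis (i) holds whenever $P_\Gamma(\theta)$ is a probability within $\gamma/16$ of $F_\sigma(\theta)$ for all $\theta\in\Theta$. So Theorems 1 and 2 give the separation announced in Sec. 1. The lower bound remains at least $2^{\sqrt N}$ for $k$ up to a small constant times $\log N$.

Next take $k=d=1$, erase the trial-ids from $\Gamma_\sigma$, and read it as a Boolean circuit. This amounts to giving both trials the same value. So the circuit computes $1_{f=\sigma}$, and its disjunctions are still exclusive. Eq. 2 is an identity between polynomials with nonnegative integer coefficients, so it holds in every commutative semiring. On the other hand, a DNNF for $1_{f=\sigma}$ is a 1-trial graph satisfying (ii). Hence:

**Corollary 1.** *There are explicit Boolean functions of $N$ variables that require DNNFs of size $2^{\Omega(N)}$, but have deterministic circuits in negation normal form of size $O(N)$ with the following property. In any commutative semiring, if the two literal weights of each variable sum to one, bottom-up evaluation returns the exact weighted model count.*

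One point remains. Definition 2 counts occurrences of switches, as the graphical EM algorithm does. The independent support condition is stated semantically, however, and it admits conjuncts whose derivations mention the same trial. So a program with a single trial-id need not have a 1-trial graph. With larger value sets we can cover these programs too.

Let such a program use the switches $I$, each with a single trial-id, and give $\mathtt{out}(\sigma)$ the probability $F_\sigma$. Let its support graph $\Gamma$ satisfy the independent support condition. Each atom $A$ is a Boolean function of the sample $x\in V^I$, and the goal is $1_{f=\sigma}$. Write $\mathrm{dep}(A)$ for the set of switches on which $A$ really depends.

Eliminate one parameter per switch by normalization. The probability of $A$ then has degree 1 in the parameters of switch $i$ if $i\in\mathrm{dep}(A)$, and does not involve them otherwise. If $A$ and $A'$ are independent for all $\theta$, then $\mathrm{dep}(A)\cap\mathrm{dep}(A')=\emptyset$. Otherwise $\Pr(A)\Pr(A')$ would have degree 2 in some switch, while $\Pr(A\wedge A')$ has degree at most 1.

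For each table atom $\tau$ and each $J\subseteq I$, introduce an atom $(\tau,J)$. It says that the restriction of $x$ to $J$ extends to an assignment making $\tau$ true. Obtain its t-explanations from those of $\tau$ by deleting the switch atoms outside $J$ and replacing each table atom $A$ by $(A,J\cap\mathrm{dep}(A))$. These equivalences are correct, because existential quantification distributes over disjunctions, and over conjunctions of functions of disjoint variables.

By induction, a derivation of $(\tau,J)$ uses only switches in $J$, each at most once. So $(\mathtt{out}(\sigma),I)$ has a 1-trial graph of size at most $2^N|\Gamma|$ that satisfies (ii). Theorem 2 gives $2^N|\Gamma|\ge2^{dN/c}$, and therefore:

**Corollary 2.** *Take $k=1$ and the constant $d=\lceil2c\rceil$, and let $N\ge c$. Consider any program over the switches $I$ that has one trial-id per switch and defines the same distribution as $DB$ for all $\theta\in\Theta$. Every support graph for either goal that satisfies the independent support condition has size at least $2^N$. With two trial-ids, size $O(N)$ suffices.*

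### 5.4 Goals for which repeated trials do not help

Repeated trials are not a general substitute for subtraction. We show this by the lower-envelope argument of Jerrum and Snir [10].

Let the switches be binary, and let $\mathcal F$ be a nonempty family of subsets of $I$, all of the same cardinality. Consider the goal that the switches showing 1 form a member of $\mathcal F$. Write $X_i=\theta_{i,1}$ and $Y_i=\theta_{i,0}$. If a graph $\Gamma$ computes the probability of this goal, with any number of trials, then

$$P_\Gamma(X,1-X)=\sum_{S\in\mathcal F}\ \prod_{i\in S}X_i\prod_{i\notin S}(1-X_i).$$

The homogeneous part of lowest degree on the right is $Q=\sum_{S\in\mathcal F}\prod_{i\in S}X_i$. On the left, each monomial $X^\alpha Y^\beta$ of $P_\Gamma$ contributes $X^\alpha$ plus terms of higher degree. Since the coefficients of $P_\Gamma$ are positive, $Q$ is also the lowest part of $P_\Gamma(X,1)$.

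In a circuit without cancellation, the lowest part of a product is the product of the lowest parts. The lowest part of a sum is one of the two lowest parts, or their sum. So setting $Y=1$ and deleting suitable inputs of sum gates gives a circuit for $Q$. Thus:

**Proposition 2.** *Every support graph $\Gamma$ computing the probability of this goal, with any number of trials, yields a monotone arithmetic circuit of size $O(|\Gamma|)$ for $Q$.*

For example, let the switches be the arcs of the complete digraph on $\nu$ vertices, and let $\mathcal F$ be its spanning arborescences with a given root. Monotone circuits for $Q$ then have size $2^{\Omega(\nu)}$ [10], and so do all support graphs for the goal. Yet its probability is computable in polynomial time by the matrix-tree theorem.

## 6 Conclusion

We have shown that trial-ids affect the cost of learning even when the model has no use for them. One superfluous trial per switch can reduce a support graph from exponential to linear size, while leaving the distribution unchanged and halving the EM step. Each further trial can give another exponential reduction. A lower bound for d-DNNFs is therefore not, by itself, a lower bound for the graphical EM algorithm.

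Our models were built for the separation, and the constants in the lower bound are large. We do not know whether a model in practical use gains from repeated trials, or whether the hierarchy continues beyond $O(\log N)$ trials. For $k\ge2$ our lower bound counts trials with multiplicity, and we have not proved the analogue of Corollary 2.
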